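# A Short Proof That Typical Finite Automata Can Be Learned from Random Walks

Claude

*Autonomous unpublished manuscript*

Freund, Kearns, Ron, Rubinfeld, Schapire, and Sellie proved that a finite automaton with an arbitrary graph and random state labels can be learned efficiently from a random walk, with or without a reset. This paper gives a short, self-contained proof of both results, with better mistake bounds. The learner builds no hypothesis automaton and merges no states. It only fills in a table indexed by signatures. The uniqueness of signatures follows from one increasing chain of equivalence relations, and each bound on default mistakes follows by counting table entries. An appendix removes the strong connectivity assumption used in the original analysis of learning without a reset.

## 1. INTRODUCTION

This paper gives a simpler proof of the two learning theorems of Freund *et al.* [4, Theorems 1 and 5]. Their notions of signature and local homing sequence are kept. The saving comes from three changes:

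- *One chain of equivalence relations shows that signatures are unique.* This replaces three lemmas on shortest distinguishing strings, an auxiliary automaton over a larger alphabet, and a process for exposing labels.
- *A state is named by its signature.* Once its labels are known one level deeper, the names of its successors can be read off. There are no states to create, promote, or merge, and there is no transition function to maintain.
- *Without a reset, only n tables need to be analyzed.* The original proof also has to limit the size, and bound the default mistakes, of every copy of the learner that is started by a false homing sequence. Here those copies do not enter the count.

A single greedy rule also replaces the case analysis and the forest used in [4] to construct exploration sequences.

The no-reset analysis of [4] assumes throughout that the target is strongly connected, and so does Section 5 below. Sections 3–5 are the complete replacement for the original proofs. Each of Sections 4 and 5 states a theorem, proves the combinatorial facts it needs, and then gives the algorithm. Section 6 and Appendix A go further. They reduce the reset bound from fifth degree to third degree in $n$, and they prove the no-reset bounds for all graphs.

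## 2. HISTORY OF THE PROBLEM

In the worst case, passive learning of automata is cryptographically hard [9]. Efficient learning is possible with queries and counterexamples, as Angluin [1] showed by developing a method of Gold [5]. The idea of treating the rows of a table as states comes from that work. Rivest and Schapire [11] replaced resets by homing sequences, running one copy of a learner for each observed output.

Trakhtenbrot and Barzdin' [12] studied random labels on a fixed graph and proved that strings of logarithmic length distinguish all inequivalent states. Lemma 2 is a form of their theorem, and no novelty is claimed for its statement. The closest argument known to me is that of Bassino, David, and Nicaud [2, Section 3]. They find an acyclic system of label equalities along a distinguishing string and take a union bound over quadruples of states. The proof here counts labelings in the same way. It obtains the equalities from the relation generated in the equivalence test of Hopcroft and Karp [7], using a stabilization argument in the manner of Moore [10].

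The learning models, the use of signatures and local homing sequences in them, and the two theorems are due to Freund *et al.* [4]. Lemma 6 shortens their greedy construction, and Lemma 7 is their argument. Charging failures to a chance of learning something new is a familiar device; see, for example, Kearns and Singh [8]. Appendix A uses the smaller-half principle associated with Hopcroft [6].

Cheng [3] has recently given a polynomial-time learner for a different model, in which the transitions are random and only the last label of each walk is seen.

## 3. PRELIMINARIES

An automaton has a set $Q$ of $n$ states, a start state $q_0$, transitions on the inputs $0$ and $1$, and a labeling $\gamma\colon Q\to\{+,-\}$. The string $x$ leads from $q$ to the state $qx$, and $\lambda$ is the empty string. States $p$ and $q$ are *equivalent* if $\gamma(px)=\gamma(qx)$ for all $x$. A property holds for *uniformly almost all* automata if, for every transition graph, it holds with probability at least $1-\delta$ when the labels are independent fair coin flips.

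In each *trial* the learner predicts $+$, $-$, or "?" for the current state and is then shown its label. Next it is shown a fresh uniform bit, which moves the machine to its next state. A wrong sign is a *prediction mistake*, and a "?" is a *default mistake*. This is the *No-Reset Model*. The *Reset-on-Default Model* differs only in that the next state after a "?" is $q_0$. The learner is given $n$ and $\delta\in(0,1]$. It is *efficient* if its time per trial is polynomial in $n$ and $1/\delta$. Expected numbers of mistakes are taken over the input bits, with the labels fixed.

Logarithms are binary, and throughout

$$N=2n^2/\delta,\qquad d=\lceil\log N\rceil,\qquad r=2\log N,\qquad K=(n+1)2^{d+1}.$$

**Fact A.** *If a fixed partition of $m$ states has at most $m-k$ classes, then the probability that $\gamma$ is constant on every class is at most $2^{-k}$. In particular, a fixed system of equations $\gamma(s)=\gamma(t)$, each with $s\ne t$, that mentions $v$ states holds with probability at most $2^{-v/2}$.*

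*Proof.* At most $2^{m-k}$ of the $2^m$ labelings qualify. The equations divide the $v$ states into at most $v/2$ classes. ∎

**Fact B.** *Suppose that attempts are made one after another, that each attempt made succeeds with probability at least $\varepsilon$ given the past, and that at most $k$ can succeed. Then the expected number of attempts is at most $k/\varepsilon$.*

*Proof.* We have $k\ge\sum_i\Pr[\text{attempt } i \text{ is made and succeeds}]\ge\varepsilon\sum_i\Pr[\text{attempt } i\text{ is made}]$. ∎

## 4. LEARNING IN THE RESET-ON-DEFAULT MODEL

The following is Theorem 1 of [4], with a factor $\log(n/\delta)$ removed from the bound.

**Theorem 1.** *In the Reset-on-Default Model, an efficient algorithm learns uniformly almost all $n$-state automata with no prediction mistakes and $O(n^5/\delta^2)$ expected default mistakes.*

### 4.1. Combinatorics

The *signature* of $q$ is the function $y\mapsto\gamma(qy)$ on strings of length less than $d$. Signatures are *unique* if any two states with the same signature are equivalent.

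**Lemma 2.** *For every graph, signatures are unique with probability at least $1-\delta/2$.*

*Proof.* Fix states $p$ and $q$. Let $\sim_i$ be the least equivalence relation on $Q$ with $px\sim_i qx$ for all $|x|<i$. These relations increase with $i$ and do not depend on the labels. The signatures of $p$ and $q$ agree exactly when $\gamma$ is constant on the classes of $\sim_d$. Also, $s\sim_i t$ implies $sb\sim_{i+1}tb$ for each bit $b$, since this holds for the generating pairs.

Suppose that $\sim_i$ equals $\sim_{i+1}$ for some $i<d$. This relation contains $(p,q)$ and is preserved by both transitions, so it contains every pair $(px,qx)$. Equal signatures then force $p$ and $q$ to be equivalent.

Otherwise the number of classes drops at each of the first $d$ steps. By Fact A, the signatures then agree with probability at most $2^{-d}$.

Summing over all pairs bounds the probability of failure by $n^22^{-d}\le\delta/2$. ∎ (Lemma 2)

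### 4.2. Algorithm

A *name* is either the symbol $*$ or a function from the strings of length less than $d$ to $\{+,-\}$. The learner keeps a table $T$, initially blank, with a cell $T(u,x)$ for each name $u$ and each string $x$ of length at most $d$. A row is thus one level deeper than a signature. It is *full* if none of its cells is blank.

The algorithm repeats the procedure of Fig. 1 forever.

> 1. Set $u\leftarrow *$ and $x\leftarrow\lambda$.
> 2. While $|x|\le d$ and $T(u,x)$ is not blank:
>    - Predict $T(u,x)$ and receive the next input bit $b$.
>    - If row $u$ is full, replace $u$ by the name $y\mapsto T(u,by)$. Otherwise set $x\leftarrow xb$.
> 3. Predict "?". If $|x|\le d$, write the revealed label in $T(u,x)$.
>
> **Fig. 1.** One *pass* on the table $T$.

The table changes only in step 3. Hence $x=\lambda$ as long as the current row is full, and a pass never leaves a row that is not full.

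**Lemma 3.** *Assume that signatures are unique. If $T$ is initially blank and every pass on it starts at a state equivalent to a fixed state $p$, then these passes make no prediction mistakes, and $T$ always has fewer than $K$ entries.*

*Proof.* Let $*$ name the states equivalent to $p$, and let a signature name the states that have it. States with a common name are equivalent. Two invariants hold:

1. Every entry $T(u,x)$ equals $\gamma(qx)$ for some, and hence every, state $q$ named by $u$.
2. During a pass, the current state is $qx$ for some state $q$ named by $u$.

Step 1 establishes the second invariant, and the assignment $x\leftarrow xb$ preserves it. When row $u$ is full we have $x=\lambda$, and the first invariant shows that the new name is $y\mapsto\gamma(qby)$. This is the signature of the new state $qb$, as required. Step 3 preserves the first invariant because of the second.

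Together the invariants make every prediction in step 2 correct. They also confine the entries to row $*$ and the rows of at most $n$ signatures, each of which has $2^{d+1}-1$ cells. ∎ (Lemma 3)

**Lemma 4.** *For any table and any starting state, with probability at least $2^{-d}$ a pass either fills a blank cell or never ends.*

*Proof.* A pass that meets only full rows never ends. Otherwise it arrives, with $x=\lambda$, at a row $u$ that is not full. Let $y$ be a shortest string with $T(u,y)$ blank. With probability $2^{-|y|}\ge2^{-d}$ the next bits spell $y$, and the pass then fills that cell. ∎ (Lemma 4)

*Proof of Theorem 1.* By Lemma 2 we may assume that signatures are unique. A pass ends at its first default, so every pass starts at $q_0$ and Lemma 3 applies. Call a pass successful if it fills a blank or never ends. At most $K$ passes can succeed. By Lemma 4 and Fact B, the expected number of passes, and hence of defaults, is at most

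$$K2^d=O(n^5/\delta^2).$$

Only nonblank rows are stored, in a trie keyed by their names. Names and rows have size $O(N)$, so the algorithm is efficient. ∎ (Theorem 1)

## 5. LEARNING WITHOUT A RESET

As in Section 5 of [4], the graph is strongly connected throughout this section. The length parameter of [4, Theorem 5] can be written as

$$l=r+\frac{r^2}{\log(n/r)-1},$$

a formula that presupposes $n>2r$.

**Theorem 5.** *In the No-Reset Model, an efficient algorithm learns uniformly almost all strongly connected $n$-state automata with at most $n2^l$ prediction mistakes and $O(l\,2^l n^6/\delta^2)$ expected default mistakes.*

The first bound is that of [4]. The second is smaller than theirs by a factor of order $2^l\log(2n/\delta)$.

### 5.1. Combinatorics

Put $g=\lceil\log(n/r)-1\rceil$ and $L=\lfloor r+r^2/g\rfloor$. Then $1\le g\le r$ and $L\le l$.

For a string $x$ of length $L$, the *record* $q[x]$ consists of $x$ and the labels $\gamma(qy)$ for the proper prefixes $y$ of $x$. It is what the learner sees during $L$ trials that lead from $q$ to $qx$. The string $x$ is a *local homing sequence* for $q$ if $p[x]=q[x]$ implies $px=qx$.

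**Lemma 6.** *From every state, some walk of fewer than $L$ steps visits at least $r$ states.*

*Proof.* Let $V$ be the set of states visited so far. Repeatedly choose a state farthest from $V$, and walk to it from the current state along a shortest path, called a *leg*. Stop, even in the middle of a leg, as soon as $|V|\ge r$. A leg repeats no state, so it has fewer than $r$ steps.

If the chosen state is at distance $e$ from $V$, then $n<|V|2^{e+1}<r2^{e+1}$, so $e\ge g$. The last $e$ states of any path to it lie outside $V$. Each completed leg therefore adds at least $g$ states. If $j$ legs are begun, then $1+(j-1)g<r$, and the number of steps is less than $rj<r+r^2/g-r/g<L$. ∎ (Lemma 6)

**Lemma 7.** *With probability at least $1-\delta/2$, every state has a local homing sequence.*

*Proof.* Fix $q$, and pad the walk of Lemma 6 to a string $x$ of length $L$. This choice does not depend on the labels. If $px\ne qx$, then $py\ne qy$ for every prefix $y$ of $x$. The condition $p[x]=q[x]$ is then a system of equations as in Fact A that mentions at least $r$ states. It holds with probability at most $2^{-r/2}=1/N$. Summing over $p$ and $q$ gives $n^2/N=\delta/2$. ∎ (Lemma 7)

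### 5.2. Algorithm

The learner keeps one table $T_w$ for each record $w$, created blank when $w$ is first seen. It repeats the following *round* forever.

1. Predict "?" for $L$ trials, obtaining a record $w$.
2. Unless $w$ has been retired, run one pass on $T_w$. At a prediction mistake, abandon the pass and retire $w$.

*Proof of Theorem 5.* The algorithm is efficient, since $L\le r+r^2$ and all tables can be kept in one trie. There are at most $n2^L\le n2^l$ records, and each causes at most one prediction mistake.

By Lemmas 2 and 7, we may assume that signatures are unique and that each state $q$ has a local homing sequence $h_q$. Call the tables of the records $q[h_q]$ *designated*. There are at most $n$ of them. Every pass on the table of $q[h_q]$ starts at $qh_q$. By Lemma 3, this record is never retired, and its table always has fewer than $K$ entries.

Call a round successful if it fills a blank in a designated table or never ends. At most $nK$ rounds can succeed. A round that begins at $q$ reads $h_q$ with probability $2^{-L}$, so by Lemma 4 it succeeds with probability at least $2^{-L-d}$. Each round makes at most $L+1$ default mistakes. By Fact B, their expected total is at most

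$$(L+1)\,nK\,2^{L+d}=O(l\,2^ln^6/\delta^2).$$

∎ (Theorem 5)

## 6. EXTENSIONS

### 6.1. A Sharper Count

The coupon-collector estimate used in [4] improves Theorem 1 with no change to the algorithm. Suppose that the shortest blanks of a row have length $i$ and that there are $k$ of them. A pass that reaches this row fills one of them with probability $k2^{-i}$. The expected number of passes that end in the row is therefore at most

$$\sum_{i=0}^{d}\sum_{k=1}^{2^i}\frac{2^i}{k}\le(d+1)2^{d+1}.$$

At most $n+1$ rows are used, so the expected number of defaults is $O((n^3/\delta)\log(2n/\delta))$.

### 6.2. Arbitrary Graphs

Freund *et al.* state their Theorem 5 for all graphs. They justify assuming strong connectivity by noting that the walk is eventually trapped in one component. That remark alone does not yield the stated bounds. The expected time to be trapped may be exponential, and the final component may be too small to contain the required exploration sequence. The next theorem covers these cases. Its proof, in Appendix A, has no counterpart in [4].

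**Theorem 8.** *In the No-Reset Model, an efficient algorithm learns uniformly almost all $n$-state automata, with no connectivity assumption, with at most $N^{10}$ prediction mistakes and $O(N^{10})$ expected default mistakes.*

When $n>2r$, the inequality $r\ge4\log n$ gives $l\ge5r$, and so $N^{10}\le2^l$. Thus Theorem 8 implies Theorem 5 of [4] as stated there. Its bounds are also polynomial in $n$ and $1/\delta$ for every $\delta$.

## APPENDIX A

### Proof of Theorem 8

In this appendix, records have length $L=\lceil3r\rceil$. Let $C(q)$ be the strongly connected component of $q$. A string $x$ of length $L$ is *useful* for $q$ if one of the following holds:

- $qx\notin C(q)$;
- $px$ is equivalent to $qx$ for every $p\in C(q)$ with $p[x]=q[x]$.

Finding useful strings in small components requires a version of Lemma 2 for sets. A string $y$ *splits* a set $S$ of states if both labels occur in $Sy=\{sy:s\in S\}$.

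**Lemma 9.** *Let $C$ be a set of $m$ states closed under transitions. With probability at least $1-1/N$, the following holds for all $S\subseteq C$ and all integers $k\ge1$. If $y$ is a shortest string that splits $S$, and $Sy$ contains at least $k$ states of each label, then*

$$|y|<t_k:=2\log m+1+(\log N)/k.$$

*Proof.* By passing to a subset, we may assume that $|S|=2k$; the string $y$ remains a shortest splitting string. Let $\sim_i$ be the least equivalence relation on $C$ that puts each set $Sx$ with $|x|<i$ inside one class. Let $\Phi_i$ be the sum of $\min(|B|,k)$ over its classes $B$. Then $\Phi_0=m$, and merging classes never increases this sum.

Suppose that $|y|\ge t=\lceil t_k\rceil$. For $i<t$, write $y=y'y''$ with $|y'|=i$. By the minimality of $y$, the function $s\mapsto\gamma(sy'')$ is constant on the classes of $\sim_i$. It takes each value $k$ times on $Sy'$, so the classes meeting $Sy'$ contribute at least $2k$ to $\Phi_i$. These classes merge in $\sim_{i+1}$, and hence $\Phi_{i+1}\le\Phi_i-k$.

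Thus $\sim_t$ has at most $m-kt$ classes, and $\gamma$ is constant on each. Since $\sim_t$ does not depend on the labels, Fact A bounds the probability of a violation at $S$ by $2^{-kt}\le m^{-2k}2^{-k}/N$. Sum over the at most $m^{2k}$ sets $S$, and then over $k$. ∎ (Lemma 9)

**Lemma 10.** *If $N$ exceeds an absolute constant, then with probability at least $1-\delta/2$ every state has a useful string.*

*Proof.* Fix $q$, and put $C=C(q)$ and $m=|C|$. It suffices to bound the probability of failure at $q$ by $n/N$. Short strings are padded to length $L$.

If a string of length $L$ leads from $q$ out of $C$, it is useful. If a walk of fewer than $L$ steps from $q$ visits at least $r$ states, the proof of Lemma 7 applies. Assume that neither is the case. Shortest paths repeat no state, so every state reachable from $q$ is at distance less than $r$, and $C$ is therefore closed under transitions. All distances within $C$ are also less than $r$. Otherwise we could walk to the start of a long shortest path and follow it, visiting at least $r$ states in fewer than $2r$ steps.

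*Case 1: $m\ge2^{11}r^6$.* Build $d$ walks $x_1,\dots,x_d$ from $q$, each consisting of three complete legs as in Lemma 6. Here targets are chosen in $C$, and $V$ contains the states visited by all the walks so far. Each walk has fewer than $3r$ steps, so $|V|\le4r^2$ throughout. Each leg adds more than $\log(m/(8r^2))$ states, so each walk adds at least $2\log(2m)$. At the end, $|V|\ge2d\log(2m)$.

If no $x_i$ is useful, there are $p_1,\dots,p_d\in C$ with $p_ix_i\ne qx_i$ and $p_i[x_i]=q[x_i]$ for all $i$. For a fixed tuple, Fact A bounds the probability of this by $2^{-|V|/2}\le(2m)^{-d}$. Summing over the $m^d$ tuples gives $2^{-d}\le1/N$.

*Case 2: $m<2^{11}r^6$.* Assume the conclusion of Lemma 9, and put $S_0=C$. While $S_{i-1}$ can be split, let $y_i$ be a shortest splitting string, and let $S_i$ be a smaller of the two label classes of $S_{i-1}y_i$. The process stops at a nonempty set $S_h$ of equivalent states. The sizes at least halve, so $h\le\log m$ and $\sum_i1/|S_i|<2$. Since $\log m=O(\log r)$, for large $N$ we get

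$$|y_1\cdots y_h|\le(2\log m+1)\log m+2\log N\le2r.$$

Tracing back from $S_h$, choose $s\in C$ with $sy_1\cdots y_i\in S_i$ for every $i$. Let $z$ be a shortest string from $q$ to $s$. Then $zy_1\cdots y_h$ has length less than $L$. If $p\in C$ gives the same record as $q$ on it, induction on $i$ shows that $pzy_1\cdots y_i\in S_i$. Hence this string is useful. ∎ (Lemma 10)

*Proof of Theorem 8.* We first describe a *fallback* learner that is efficient, makes no prediction mistakes, and makes $(2n)^{O(n)}$ expected defaults on every target. It predicts "?" and queues its observations while carrying out the following computation, a bounded number of steps per trial. List all $n$-state automata, each with a choice of current state. Feed them the queued observations, deleting those that disagree, until the current states of all survivors are equivalent. The target always survives.

By Moore's theorem [10], inequivalent states of two $n$-state automata are distinguished by a string of length less than $2n$. So, until the computation stops, each block of $2n$ observations deletes a candidate with probability at least $4^{-n}$. By Fact B, the expected time is $(2n)^{O(n)}$. The learner then runs one survivor through the rest of the queue, two observations per trial, and predicts with it once it has caught up.

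The fallback proves the theorem when $N$ is bounded by a constant. For larger $N$, assume that signatures are unique and that each state $q$ has a useful string $h_q$. Run the algorithm of Section 5.2 with two changes:

- Retire no record. Instead, erase a table when it causes a prediction mistake or reaches $K$ entries.
- After $\lfloor N^{10}\rfloor$ rounds, switch to the fallback.

A round makes at most one prediction mistake, which gives the first bound.

For the second, consider the process without the switch, from the start of any round and given any past. A round beginning at $q$ *succeeds* if it reads $h_q$, and either $qh_q\notin C(q)$ or the pass fills a blank, makes a prediction mistake, or never ends. By Lemma 4, this has probability at least $2^{-L-d}$.

If $qh_q\notin C(q)$, at most one successful round begins at $q$. Otherwise, let $T$ be the table of $q[h_q]$. The rounds that begin in $C(q)$ are consecutive, and during them every pass on $T$ starts at a state equivalent to $qh_q$. By Lemma 3, if $T$ is erased during these rounds, it is not erased again during them. So in these rounds it causes at most one prediction mistake and receives fewer than $2K$ entries.

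In all, at most $2nK+1$ rounds succeed. By Fact B, the expected number of remaining rounds is at most

$$E=(2nK+1)2^{L+d}=O(N^9).$$

The rounds therefore contribute $O(N^9\log N)$ expected defaults. Because the bound $E$ holds given any past, Markov's inequality shows that more than $2Ei$ rounds occur with probability at most $2^{-i}$. The switch thus happens with probability $2^{-\Omega(N)}$. As $N\ge n^2$, the fallback contributes $2^{-\Omega(N)}(2n)^{O(n)}=O(1)$ expected defaults. ∎ (Theorem 8)

## REFERENCES

1. Angluin, D. (1987), Learning regular sets from queries and counterexamples, *Inform. and Comput.* **75**, 87–106.
2. Bassino, F., David, J., and Nicaud, C. (2009), On the average complexity of Moore's state minimization algorithm, *in* "Proceedings of STACS 2009," pp. 123–134; arXiv:0902.1048.
3. Cheng, Y. (2026), Polynomial-time learning of random automata from one label per word, arXiv:2611.32959.
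4. Freund, Y., Kearns, M., Ron, D., Rubinfeld, R., Schapire, R. E., and Sellie, L. (1997), Efficient learning of typical finite automata from random walks, *Inform. and Comput.* **138**, 23–48.
5. Gold, E. M. (1972), System identification via state characterization, *Automatica* **8**, 621–636.
6. Hopcroft, J. E. (1971), An $n\log n$ algorithm for minimizing states in a finite automaton, *in* "Theory of Machines and Computations," pp. 189–196, Academic Press, New York.
7. Hopcroft, J. E., and Karp, R. M. (1971), "A Linear Algorithm for Testing Equivalence of Finite Automata," Technical Report 71-114, Cornell University.
8. Kearns, M., and Singh, S. (2002), Near-optimal reinforcement learning in polynomial time, *Mach. Learning* **49**, 209–232.
9. Kearns, M., and Valiant, L. G. (1994), Cryptographic limitations on learning Boolean formulae and finite automata, *J. Assoc. Comput. Mach.* **41**, 67–95.
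10. Moore, E. F. (1956), Gedanken-experiments on sequential machines, *in* "Automata Studies," pp. 129–153, Princeton Univ. Press, Princeton.
11. Rivest, R. L., and Schapire, R. E. (1993), Inference of finite automata using homing sequences, *Inform. and Comput.* **103**, 299–347.
12. Trakhtenbrot, B. A., and Barzdin', Ya. M. (1973), "Finite Automata: Behavior and Synthesis," North-Holland, Amsterdam.
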